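# On the Cost of Turning Concurrent Game Structures into Alternating Transition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic ATL is interpreted over two kinds of multi-agent models, Concurrent Game Structures (CGSs) and Alternating Transition Systems (ATSs). They are equally expressive up to alternating bisimulation, but turning a CGS into an ATS requires duplicating locations. In this paper, we first determine how many locations are needed, in the worst case, for a CGS with $n$ locations and $k$ agents, where $2\le k\le n$. The answer is $k^{\Theta(n)}$, which is $n^{\Theta(n)}$ for $n$ agents. The lower bound is unconditional and uses one atomic proposition. It comes from a cover of a $k$-fold product by $n$ boxes that cannot be refined into a partition with fewer than $k^{\Omega(n)}$ boxes. We then consider two agents, and show that the answer is $2^{n/2}$ up to a polynomial factor.

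## 1. Introduction

**Multi-agent models.** Alternating-time temporal logic (ATL) describes what coalitions of agents can enforce. Its first models were *Alternating Transition Systems* [AHK98], where a move is a set of locations and the chosen moves meet in exactly one location. They were later replaced by *Concurrent Game Structures* [AHK02], where moves are abstract and an arbitrary table gives the next location.

**Translations.** Every ATS is a CGS on the same locations. Conversely, every CGS is alternating-bisimilar to an ATS [GJ04, LMO08], but the known translation creates one location for each entry of the transition table. Laroussinie, Markey and Oreiby [LMO08] measured the running times of the translations between these models. Assuming that the polynomial hierarchy does not collapse, they deduced from the complexity of model checking that the exponential ones cannot be made polynomial. They also pointed out that this argument gives no lower bound on the structures produced.

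We study the number of locations of those structures. Let $L(n,k)$ be the least $s$ such that every CGS with $k$ agents and at most $n$ locations is alternating-bisimilar to an ATS with at most $s$ locations. This quantity does not depend on how tables are encoded, nor on the time allowed for the translation.

**Our contributions.** First we prove that there is an absolute constant $c>0$ such that
$$k^{cn}\le L(n,k)\le k^{5n}\qquad\text{for all large } n \text{ and all } 2\le k\le n .$$
The structures witnessing the lower bound have at most $k^n$ table entries. On them, creating one location per entry is thus optimal up to a polynomial.

The lower bound rests on a combinatorial fact. Some covers of a product $M_1\times\dots\times M_k$ by $n$ boxes need $k^{\Omega(n)}$ boxes in any partition that refines them. If boxes may be counted with signs, then $2^n$ always suffice, by inclusion–exclusion. Rank arguments apply equally to signed decompositions, so they cannot give the factor $\log k$ in the exponent. We obtain it by a packing argument (Lemma 3.7), which is the main new ingredient.

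Then we address the case of two agents, and find the exact exponent: $L(n,2)=2^{n/2+O(\log n)}$.

**Related works.** We know of no earlier asymptotic lower bound on $L(n,k)$. Our upper bound adapts the classical representation of effectivity functions by game forms, due to Moulin, Peleg and Pauly (see [Pau02, BEGM10]). The quantity optimized in [BEGM10] is the number of moves.

For two agents, refining a cover into a partition is the problem studied by Razborov [Raz90] in connection with monotone Karchmer–Wigderson games [KW90]. Pitassi and Robere [PR17] proved explicit $2^{\Omega(n)}$ lower bounds for it. Through Lemma 3.3 below, they give $L(n,k)\ge 2^{\Omega(n)}$. Multiparty versions of these games are defined in [KP20], and a geometric instance of the multiparty refinement problem is studied in [GRV14].

Braverman and Oshman [BO15] proved an $\Omega(n\log k)$ communication bound for $k$-party set disjointness. We borrow their intuition that the identity of the player responsible for a coordinate is worth $\log k$ bits. Their theorem does not apply here, since the disjoint instances cannot be covered by $O(n)$ boxes.

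Nir [Nir26] recently proved that every monotone function of $n$ variables has a monotone span program of size $2^{n/2+o(n)}$, matching the counting bound (see [BGW99]). Partitions yield span programs [Gál01], so our Lemma 4.1 is a partition form of Nir's bound. The exponent $1/2$ should be credited to that work. Section 4 shows that it also governs two-agent ATSs.

**Plan of the paper.** Section 2 gives the definitions. Section 3 deals with $k$ agents, and Section 4 with two agents.

## 2. Definitions

We write $[k]=\{1,\dots,k\}$ and take $\mathsf{Agt}=[k]$ as the set of agents. A *coalition* is a subset of $\mathsf{Agt}$.

### 2.1. The two models

**Definition 2.1.** A *CGS* consists of:

- a finite set $\mathsf{Loc}$ of locations, each labeled with a set of atomic propositions;
- a finite nonempty set $\mathsf{Mov}(\ell,j)$ of moves, for each location $\ell$ and agent $j$;
- a location $\mathsf{Edg}(\ell,a)$, for each $\ell$ and each *profile* $a\in\prod_j\mathsf{Mov}(\ell,j)$.

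**Definition 2.2.** An *ATS* is a CGS whose moves are subsets of $\mathsf{Loc}$, such that $a_1\cap\dots\cap a_k=\{\mathsf{Edg}(\ell,a)\}$ for every location $\ell$ and every profile $a$ at $\ell$.

A move $a$ of a coalition $C$ consists of one move for each member. We write $\mathsf{Next}(\ell,C,a)$ for the set of locations reached from $\ell$ by the profiles extending $a$, and $\mathsf{Next}(\ell)$ for the set of all successors of $\ell$.

**Definition 2.3** ([AHKV98], in the form used in [LMO08]). A relation $R$ between the locations of two structures over the same agents is an *alternating bisimulation* if, whenever $\ell\mathrel R\ell'$, these locations have the same labels and, for every coalition $C$:

- for each move $a$ of $C$ at $\ell$, there is a move $a'$ of $C$ at $\ell'$ such that each location of $\mathsf{Next}(\ell',C,a')$ is related to some location of $\mathsf{Next}(\ell,C,a)$;
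- the same holds with the two structures exchanged.

The structures are *alternating-bisimilar* if some such relation involves all their locations.

### 2.2. Game forms and boxes

A *game form* on a finite set $O$ of outcomes is a map $G\colon M_1\times\dots\times M_k\to O$, where the $M_j$ are finite and nonempty. Its *effectivity function* maps each coalition $C$ to the family of sets $S\subseteq O$ that $C$ can *force*, meaning that some move of $C$ guarantees an outcome in $S$.

A location $\ell$ defines a surjective game form on $O=\mathsf{Next}(\ell)$. Its effectivity function $\mathsf{Eff}_\ell$ clearly has the following properties.

**(E1)** Each $\mathsf{Eff}_\ell(C)$ is upward closed, contains $O$, and does not contain $\varnothing$. Moreover, $\mathsf{Eff}_\ell(\varnothing)=\{O\}$, and $\mathsf{Eff}_\ell(\mathsf{Agt})$ contains all nonempty subsets of $O$.

**(E2)** If $C\cap C'=\varnothing$, $S\in\mathsf{Eff}_\ell(C)$ and $S'\in\mathsf{Eff}_\ell(C')$, then $S\cap S'\in\mathsf{Eff}_\ell(C\cup C')$. In particular, $\mathsf{Eff}_\ell(C)$ grows with $C$.

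A *box* is a set of profiles of the form $B=B_1\times\dots\times B_k$. A game form has *width at most $t$* if each set $G^{-1}(o)$ is a disjoint union of at most $t$ boxes.

**Lemma 2.4.** *Consider a CGS with $n$ locations. Assume that, for each location $\ell$, some game form $G_\ell$ on $\mathsf{Next}(\ell)$ has width at most $t$ and effectivity function $\mathsf{Eff}_\ell$. Then the CGS is alternating-bisimilar to an ATS with $nt$ locations.*

*Proof.* Write $G_\ell^{-1}(o)$ as a disjoint union of boxes $B^{\ell,o,1},\dots,B^{\ell,o,t}$, padding with boxes whose sides are empty. The ATS has locations $\mathsf{Loc}\times[t]$, and $(\ell,i)$ has the labels of $\ell$. For each move $a$ of agent $j$ in $G_\ell$, this agent has at $(\ell,i)$ the move
$$\{(o,i') \mid o\in\mathsf{Next}(\ell),\ i'\in[t],\ a\in B_j^{\ell,o,i'}\}.$$
Each profile lies in exactly one box. Hence the corresponding moves meet in exactly one location, whose first component is the outcome of $G_\ell$. As $G_\ell$ has effectivity function $\mathsf{Eff}_\ell$, relating each $\ell$ to all the $(\ell,i)$ gives an alternating bisimulation. ∎

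## 3. Translating structures with $k$ agents

### 3.1. An upper bound

**Proposition 3.1.** *For all $n$ and $k$, $L(n,k)\le n\,k^{2k}(k+1)^n$.*

*Proof.* Fix $\ell$, and let $O=\mathsf{Next}(\ell)$. We build a game form in which a move of agent $j$ consists of:

- a leader $\lambda_j\in[k]$ and a number $d_j\in\mathbb Z_k$;
- a map $F_j$ sending each coalition $C$ to a set $F_j(C)\in\mathsf{Eff}_\ell(C)$;
- a map $c_j$ choosing an element in each nonempty subset of $O$.

Given a profile, let $C_i=\{j\mid\lambda_j=i\}$, $S_i=F_i(C_i)$ and $I=\bigcap_i S_i$. The $C_i$ are pairwise disjoint, so $I\ne\varnothing$ by (E1) and (E2). The outcome is $c_d(I)$, where $d\in[k]$ is congruent to $\sum_j d_j$.

We check that the effectivity function is $\mathsf{Eff}_\ell$. Let $S\in\mathsf{Eff}_\ell(C)$. If $C=\varnothing$, then $S=O$ and there is nothing to prove. Otherwise, the members of $C$ all name the same leader $i\in C$, who sets $F_i(C')=S$ for all $C'\supseteq C$. This forces $S$.

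Conversely, fix a move of $C$ that forces $S$. If $C=\mathsf{Agt}$, then $S$ is nonempty and (E1) applies. Otherwise, let all agents outside $C$ name the same leader $i_0\notin C$ and use the constant map with value $O$. Then $C_i\subseteq C$ for each $i\in C$, so $I\in\mathsf{Eff}_\ell(C)$ by (E2). By adjusting $d_{i_0}$ and $c_{i_0}$, agent $i_0$ can make any element of $I$ the outcome. Hence $I\subseteq S$, and $S\in\mathsf{Eff}_\ell(C)$.

It remains to bound the width. For $o\in O$, let $\tau(o)$ be the least $i$ with $o\notin S_i$, or $\infty$ if there is none. Once $(\lambda_j)_j$ is fixed, each $S_i$ depends only on the move of agent $i$. Prescribing $\tau$ is then a conjunction of conditions on single agents, and it determines $I=\tau^{-1}(\infty)$. Once $(d_j)_j$ is also fixed, prescribing the outcome is a condition on a single agent. The width is thus at most $k^{2k}(k+1)^n$, and Lemma 2.4 applies. ∎

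### 3.2. Veto systems

Our lower bounds use structures in which only one location offers any choice.

**Definition 3.2.** A *veto system* consists of a finite set $O$ of outcomes and finite nonempty sets of moves $M_1,\dots,M_k$, where each move *vetoes* a subset of $O$. A profile vetoes the outcomes vetoed by at least one of its moves. We require that no profile veto all of $O$.

A *resolution* is a partition of the set of profiles into nonempty boxes, each labeled with an outcome that no profile of the box vetoes.

Given a veto system with outcomes $o_1,\dots,o_q$, we define a CGS with locations $\ell_0,o_1,\dots,o_q$. At $\ell_0$, agent $j$ has the moves $M_j$, and a profile leads to the first outcome it does not veto. Elsewhere each agent has one move: $o_i$ leads to $o_{i-1}$ for $i>1$, and $o_1$ has a self-loop. The only atomic proposition $P$ holds at $o_1$ alone.

**Lemma 3.3.** *If this CGS is alternating-bisimilar to an ATS with $s$ locations, then the veto system has a resolution with at most $s$ boxes.*

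*Proof.* If a location of the ATS is related to $o_i$, then Definition 2.3 with $C=\varnothing$ shows that every path from it first meets $P$ after $i-1$ steps. So each location is related to at most one outcome.

Let $\ell'_0$ be related to $\ell_0$. For each agent $j$ and each $a\in M_j$, pick a move $Q_j(a)$ at $\ell'_0$ that matches $a$ for the coalition $\{j\}$. Every location of $\mathsf{Next}(\ell'_0,\{j\},Q_j(a))$ is then related to an outcome not vetoed by $a$. For each location $\ell'$ of the ATS, let
$$B^{\ell'}=\prod_{j}\{a\in M_j\mid \ell'\in Q_j(a)\}.$$
By Definition 2.2, each profile lies in exactly one of these boxes. If $(a_j)_j\in B^{\ell'}$, then $\ell'\in\mathsf{Next}(\ell'_0,\{j\},Q_j(a_j))$ for all $j$. Hence $\ell'$ is related to a unique outcome, and no $a_j$ vetoes it. We label $B^{\ell'}$ with this outcome, and discard the empty boxes. ∎

### 3.3. A matching lower bound

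**Proposition 3.4.** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le k\le n$, some veto system with $k$ agents and fewer than $n$ outcomes has no resolution with fewer than $k^{cn}$ boxes.*

We first describe the veto system and attach a *weight* to its resolutions. We then show that every resolution is heavy (Lemma 3.5), whereas a small family of disjoint boxes is light (Lemma 3.7).

**The construction.** We use the following fact [Bol88]. There is a constant $h\in(0,1]$ such that, for every large even $r$, some 3-regular graph $(V,E)$ with $r$ vertices satisfies
$$|\partial U|\ge h|U|\qquad\text{for all }U\subseteq V\text{ with }|U|\le r/2 .$$
Here $\partial U$ is the set of edges with exactly one end in $U$. Such a graph is connected.

Let $K\ge1$, let $m$ be a multiple of 3, and assume that $N=Km$ is large. Take such a graph with $r=2N/3$ vertices, hence $N$ edges.

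There are two *teams* of $K$ agents each. Team $t\in\{1,2\}$ owns the $N$ *cells* $(t,e)$, $e\in E$, arranged arbitrarily in $m$ *rows* of $K$ cells. A move of an agent selects one cell in each row of her team, and writes a letter of $\mathbb Z_4$ in each selected cell.

A *filling* $x=(x_1,x_2)$, with $x_1,x_2\in\mathbb Z_4^E$, gives the letter $x_t(e)$ to each cell $(t,e)$. Let $g(a,b)=1$ if $a+b\in\{0,1\}$ in $\mathbb Z_4$, and $g(a,b)=-1$ otherwise. Fix a vertex $v_0$, and set
$$z_e(x)=g(x_1(e),x_2(e)),\qquad y_v(x)=\begin{cases}-\prod_{e\ni v}z_e(x)&\text{if }v=v_0,\\ \phantom{-}\prod_{e\ni v}z_e(x)&\text{otherwise.}\end{cases}$$
Since $\prod_v y_v(x)=-1$, every filling has a vertex $v$ with $y_v(x)=-1$. This is Tseitin's parity contradiction, composed with the gadget of Göös and Pitassi [GP18]. Note that $y_v$ depends only on the six cells $(t,e)$ with $e\ni v$.

There are two kinds of outcomes:

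- For each cell $\sigma$, there is an outcome $\mathsf{blank}(\sigma)$. It is vetoed by the moves that write in $\sigma$.
- For each vertex $v$ and each assignment $\xi$ of letters to its six cells that makes $y_v=-1$, there is an outcome $\mathsf{fault}(v,\xi)$. It is vetoed by the moves that write, in one of these cells, a letter other than the one given by $\xi$.

No profile vetoes everything. Indeed, a profile that vetoes all blank outcomes writes in every cell. Each row has $K$ cells and $K$ writers, so every cell is written exactly once, and the profile defines a filling $x$. Take $v$ with $y_v(x)=-1$, and let $\xi$ be the restriction of $x$ to the cells of $v$. Then $\mathsf{fault}(v,\xi)$ is not vetoed.

We call this veto system $\mathcal V(K,m)$. It has at most $2N+4^6r<3000N$ outcomes.

**Weights.** Each filling $x$ defines a probability distribution $\mu_x$ on profiles. Independently in each row, the $K$ agents of the team are matched to the $K$ cells by a uniformly random bijection. Each agent writes in her cells the letters given by $x$. The *weight* of a family $\mathcal P$ of boxes is
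$$w(\mathcal P)=\sum_{B\in\mathcal P}\max_x\mu_x(B)\ \le\ |\mathcal P| .$$
For a partition, $\log w(\mathcal P)$ is the information of order $\infty$ that the box reveals about the filling, a measure also used in [PP16].

The proof of the next lemma combines Grigoriev's dual witness for parity contradictions [Gri01] with a spectral estimate in the style of Sherstov's pattern matrices [She11].

**Lemma 3.5.** *Every resolution $\mathcal P$ of $\mathcal V(K,m)$ has weight at least $2^{hN/6}$.*

*Proof.* For $S\subseteq E$, let $z_S=\prod_{e\in S}z_e$. For $U\subseteq V$, let $y_U=\prod_{v\in U}y_v=\pm z_{\partial U}$. As the graph is connected, the sets $\partial U$ with $|U|<r/2$ are pairwise distinct. Let $d=r/2-2$ and
$$\psi=\sum_{|U|\le d}y_U .$$
For a uniform filling $x$, the $z_e(x)$ are independent uniform signs. Hence $\mathbb E_x\psi=1$.

For a vertex $v$, let $\psi_v=\psi\cdot(1-y_v)/2$. The terms coming from $U$ and $U\mathbin\triangle\{v\}$ cancel when both sets have size at most $d$, so
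$$\psi_v=\frac12\sum_{|U|=d,\ v\notin U}\bigl(y_U-y_{U\cup\{v\}}\bigr).$$
Thus $\psi_v=\sum_S\beta_Sz_S$, where $|\beta_S|\le1/2$ for all $S$, and $\beta_S=0$ unless $|S|\ge hd$.

Let $\Gamma$ be the symmetric $4\times4$ matrix with entries $g(a,b)/4$, and $J$ the one with all entries $1/4$. The rows of $\Gamma$ are $\pm\frac14(1,1,-1,-1)$ and $\pm\frac14(1,-1,-1,1)$. Hence $\Gamma J=J\Gamma=0$, and the spectral norms are $\|\Gamma\|=2^{-1/2}$ and $\|J\|=1$.

Let $\Gamma_S$ be the tensor product, over $e\in E$, of $\Gamma$ if $e\in S$ and $J$ otherwise. Its $(x_1,x_2)$ entry is $4^{-N}z_S(x)$. These matrices are symmetric, and $\Gamma_S\Gamma_{S'}=0$ for $S\ne S'$. Therefore
$$\Bigl\|\sum_S\beta_S\Gamma_S\Bigr\|=\max_S|\beta_S|\,2^{-|S|/2}\le2^{-hd/2-1}.$$
A nonnegative function $u$ on $\mathbb Z_4^E$ has Euclidean norm at most $2^N\max u$. So for any two such functions $u,u'$,
$$\mathbb E_x\bigl[\psi_v(x)\,u(x_1)\,u'(x_2)\bigr]=4^{-N}u^{\mathsf T}\Bigl(\sum_S\beta_S\Gamma_S\Bigr)u'\le2^{-hd/2-1}\max u\,\max u'.\tag{1}$$

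Now let $B\in\mathcal P$. Since $B$ is a box and the teams are independent under $\mu_x$, we have $\mu_x(B)=u_B(x_1)u'_B(x_2)$ for some nonnegative $u_B,u'_B$. If the label of $B$ is blank, then $\mu_x(B)=0$ for all $x$. If it is $\mathsf{fault}(v,\xi)$ and $\mu_x(B)>0$, then $x$ agrees with $\xi$, so $y_v(x)=-1$ and $\psi(x)=\psi_v(x)$. In both cases, using (1) in the second,
$$\mathbb E_x[\psi(x)\mu_x(B)]\le2^{-hd/2-1}\max_x\mu_x(B).$$
We sum over $B$. As $\sum_B\mu_x(B)=1$ for every $x$, the left-hand sides add up to $\mathbb E_x\psi=1$. Hence $w(\mathcal P)\ge2^{hd/2+1}\ge2^{hr/4}=2^{hN/6}$. ∎

To bound weights from above, we first compare random bijections with independent choices. We use Bregman's theorem [Bre73]: for nonempty sets $I_1,\dots,I_K\subseteq[K]$, at most $\prod_j(|I_j|!)^{1/|I_j|}$ permutations $\pi$ of $[K]$ satisfy $\pi(j)\in I_j$ for all $j$. The step from sets to functions in the next proof follows Soules [Sou03].

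**Lemma 3.6.** *Let $0<\varepsilon<1$ and $K\ge\varepsilon^{-4}$, and define $\theta\in(0,1/2]$ by $K^{-\theta}=\varepsilon^2$. Let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $[K]$. For all $D_1,\dots,D_K\subseteq[K]^m$,*
$$\Pr\bigl[(\pi_1(j),\dots,\pi_m(j))\in D_j\text{ for all }j\bigr]\le(1+2\varepsilon)^{Km}\prod_j\Bigl(\frac{|D_j|}{K^m}\Bigr)^{1-\theta}.$$

*Proof.* For an integer $d\ge1$, we have $d!\le e\sqrt d\,(d/e)^d$ and
$$(1+2/\sqrt d)^d\ge1+2\sqrt d+2(d-1)\ge e\sqrt d .$$
Hence $e\,(d!)^{1/d}\le d+2\sqrt d\le(1+\varepsilon)d+1/\varepsilon$. With $K!\ge(K/e)^K$, Bregman's theorem gives, for all sets $I_j\subseteq[K]$,
$$\Pr_\pi[\pi(j)\in I_j\text{ for all }j]\le\prod_j\Bigl((1+\varepsilon)\frac{|I_j|}K+\frac{\mathbf 1[I_j\ne\varnothing]}{\varepsilon K}\Bigr).$$
Let $f_1,\dots,f_K$ be nonnegative functions on $[K]$. Take $I_j=\{f_j>t_j\}$ and integrate over all $t_1,\dots,t_K\ge0$. We get
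$$\mathbb E_\pi\prod_jf_j(\pi(j))\le\prod_j\Bigl((1+\varepsilon)\,\mathbb Ef_j+\frac{\max f_j}{\varepsilon K}\Bigr).$$
Let $p=1/(1-\theta)$ and $\|f\|_p=(\mathbb Ef^p)^{1/p}$, with uniform averages. We have $\mathbb Ef\le\|f\|_p$ and $\max f\le K^{1-\theta}\|f\|_p=\varepsilon^2K\|f\|_p$. Therefore
$$\mathbb E_\pi\prod_jf_j(\pi(j))\le(1+2\varepsilon)^K\prod_j\|f_j\|_p.\tag{2}$$

By induction on $m$, nonnegative functions $F_j$ on $[K]^m$ satisfy
$$\mathbb E\prod_jF_j(\pi_1(j),\dots,\pi_m(j))\le(1+2\varepsilon)^{Km}\prod_j\|F_j\|_p .$$
Indeed, fix $\pi_2,\dots,\pi_m$ and apply (2) to $\pi_1$. This replaces $F_j$ by the function $b\mapsto\|F_j(\cdot,b)\|_p$ on $[K]^{m-1}$, which has the same $p$-norm. The lemma is the case where $F_j$ is the indicator of $D_j$. ∎

We now come to the packing argument. The difficulty is that each box may attain its maximum at a different filling, and there are $4^{2N}$ fillings. We therefore confine all agents to a small random set of cells, which has few fillings. A large box still contains many confined profiles, and the boxes are disjoint on those profiles too.

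**Lemma 3.7.** *For each $\varepsilon\in(0,1/4]$, there are $\delta>0$ and an integer $K_0$ with the following property. If $K,m\ge K_0$, then every family $\mathcal P$ of at most $K^{\delta N}$ pairwise disjoint boxes of $\mathcal V(K,m)$ has weight at most $2e^{8\varepsilon N}$.*

*Proof.* Let $T=2N=2Km$ be the number of cells. Set $\rho=\varepsilon^2$ and $\gamma=\varepsilon^2\rho/3$, and define $\theta$ by $K^{-\theta}=\rho$. Define $\delta$ by $\rho^{-\delta}=e^{\gamma/2}$. As $\theta$ tends to $0$ when $K$ grows, we can choose $K_0\ge\varepsilon^{-4}$ such that, for all $K,m\ge K_0$,
$$8^{1/m}\,2^{\theta}\rho^{-\delta}\le e^{\gamma}.\tag{3}$$

For each $B\in\mathcal P$, fix a filling $x^B$ that maximizes $\mu_x(B)$. A *position* of an agent is a set consisting of one cell from each row of her team. Let $D_{B,j}$ be the set of positions $p$ of agent $j$ such that the move writing $x^B$ in the cells of $p$ belongs to $B_j$. Let
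$$\alpha_{B,j}=|D_{B,j}|/K^m,\qquad\alpha_B=\prod_{j=1}^{2K}\alpha_{B,j}.$$
Lemma 3.6, applied to each team, gives
$$\max_x\mu_x(B)\le e^{2\varepsilon T}\alpha_B^{1-\theta}.\tag{4}$$

Call $B$ *large* if $\alpha_B\ge K^{-\delta T}$. A large box satisfies $\alpha_B^{1-\theta}\le\rho^{-\delta T}\alpha_B$. Any other box satisfies $\alpha_B^{1-\theta}\le K^{-\delta N}$, since $\theta\le1/2$. As $|\mathcal P|\le K^{\delta N}$, inequality (4) yields
$$w(\mathcal P)\le e^{2\varepsilon T}\Bigl(1+\rho^{-\delta T}\sum_{B\text{ large}}\alpha_B\Bigr).\tag{5}$$

*Sampling the cells.* Let $W$ contain each cell independently with probability $\rho$. For a large box $B$ and an agent $j$, let
$$Z_{B,j}=\frac{|\{p\in D_{B,j}\mid p\subseteq W\}|}{\rho^m|D_{B,j}|},$$
so that $\mathbb EZ_{B,j}=1$. For a fixed position $p$, the sum of $K^{|p\cap p'|}$ over all positions $p'$ of the agent is $(2K-1)^m$. Taking $p,p'$ independent and uniform in $D_{B,j}$, and using concavity, we get
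$$\mathbb EZ_{B,j}^2=\mathbb E_{p,p'}K^{\theta|p\cap p'|}\le\bigl(\mathbb E_{p,p'}K^{|p\cap p'|}\bigr)^\theta\le\bigl(2^m/\alpha_{B,j}\bigr)^\theta .$$
By the Paley–Zygmund inequality, $\Pr[Z_{B,j}\ge1/2]\ge\frac14(\alpha_{B,j}/2^m)^\theta$.

These events are increasing in $W$. By Harris' inequality [Har60], the probability of an intersection of increasing events under a product measure is at least the product of their probabilities. With $2K=T/m$ and (3), this gives
$$\Pr[Z_{B,j}\ge1/2\text{ for all }j]\ \ge\ 4^{-T/m}\,2^{-\theta T}\rho^{\delta T}\ \ge\ 2^{T/m}e^{-\gamma T}\ \ge\ 2e^{-\gamma T}.$$
The Chernoff bound gives $\Pr[|W|>(1+\varepsilon)\rho T]\le e^{-\gamma T}$. Let $\mathcal E_B$ be the event that $|W|\le(1+\varepsilon)\rho T$ and $Z_{B,j}\ge1/2$ for all $j$. Then
$$\Pr[\mathcal E_B]\ge e^{-\gamma T}\qquad\text{for every large }B.\tag{6}$$

*Packing the boxes.* Fix $W$ with $|W|\le(1+\varepsilon)\rho T$. Say that a profile is *confined* if its moves write only in cells of $W$, and all agree with one map $W\to\mathbb Z_4$. There are $2m$ rows. By the AM–GM inequality, the number of confined profiles is at most
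$$4^{|W|}\prod_{\text{rows }R}|W\cap R|^K\ \le\ 4^{|W|}\Bigl(\frac{|W|}{2m}\Bigr)^{T}\ \le\ 16^{\rho T}(1+\varepsilon)^T(\rho K)^T .$$

Assume that $\mathcal E_B$ holds. Let each agent $j$ pick a position in $D_{B,j}$ that is included in $W$, and write $x^B$ there. This produces at least
$$\prod_j\tfrac12\rho^m|D_{B,j}|=2^{-T/m}\alpha_B(\rho K)^T$$
distinct confined profiles, all in $B$. Since the boxes are disjoint,
$$\sum_{B\text{ large}}\alpha_B\,\mathbf 1[\mathcal E_B]\le2^{T/m}16^{\rho T}(1+\varepsilon)^T .$$
This also holds for larger $W$, where the left-hand side is zero.

We take expectations and use (6), then (3):
$$\rho^{-\delta T}\sum_{B\text{ large}}\alpha_B\le e^{2\gamma T}16^{\rho T}(1+\varepsilon)^T\le e^{(2\gamma+3\varepsilon^2+\varepsilon)T}\le e^{2\varepsilon T}.$$
The last step uses $\varepsilon\le1/4$. By (5), $w(\mathcal P)\le2e^{4\varepsilon T}=2e^{8\varepsilon N}$. ∎

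*Proof of Proposition 3.4.* Take $\delta$ and $K_0$ from Lemma 3.7, with $\varepsilon=h/100$. For large $N$, we have $2e^{8\varepsilon N}<2^{hN/6}$. Given a large $n$ and $2\le k\le n$, set
$$K=\min\Bigl(\Bigl\lfloor\frac k2\Bigr\rfloor,\Bigl\lfloor\frac n{9000K_0}\Bigr\rfloor\Bigr),\qquad m=3\Bigl\lfloor\frac n{9000K}\Bigr\rfloor,\qquad \kappa=18000K_0 .$$
Then $m\ge K_0$, $K\ge k/\kappa$, and $n/6000\le N\le n/3000$. So $\mathcal V(K,m)$ has fewer than $n$ outcomes. We add $k-2K$ agents, each with a single move that vetoes nothing. This does not affect resolutions.

Let $\mathcal P$ be a resolution. We distinguish two cases.

- If $k\ge\kappa^2$, then $K\ge\sqrt k\ge K_0$. Lemmas 3.5 and 3.7 give $|\mathcal P|>K^{\delta N}\ge k^{\delta n/12000}$.
- If $k<\kappa^2$, then Lemma 3.5 alone gives $|\mathcal P|\ge w(\mathcal P)\ge2^{hn/36000}\ge k^{hn/(72000\log_2\kappa)}$.

As $h$, $\delta$ and $\kappa$ are absolute constants, the result follows. ∎

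With Proposition 3.1 and Lemma 3.3, we obtain our main result.

**Theorem 3.8.** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le k\le n$,*
$$k^{cn}\le L(n,k)\le k^{5n}.$$
*The lower bound holds for CGSs with one atomic proposition.*

### 3.4. Some consequences

The same bounds hold for the underlying problem on boxes. A partition *refines* a cover if each of its parts is included in a member of the cover.

**Corollary 3.9.** *Every cover of a finite product $M_1\times\dots\times M_k$ by at most $n$ boxes is refined by a partition into at most $(k+1)^n$ boxes. For $n\ge n_0$ and $2\le k\le n$, some such cover requires $k^{cn}$ boxes.*

*Proof.* For the upper bound, classify the profiles by recording, for each box of the cover, the first coordinate that falls outside it, if any. Each class is a box included in a member of the cover.

For the lower bound, take the veto system of Proposition 3.4. For each outcome, the profiles that do not veto it form a box. These boxes cover all profiles, and any partition into boxes that refines this cover yields a resolution. ∎

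**Remark 3.10.** The system $\mathcal V(K,m)$ has $(4K)^{2N}\le k^{n/750}$ profiles. The CGS of Theorem 3.8 thus has a table with $t\le k^n$ entries, and every alternating-bisimilar ATS has at least $t^c$ locations. The translation of [LMO08] produces $t$ locations.

**Remark 3.11.** In the *implicit* CGSs of [LMO08], the table of a location is an ordered list of target locations, guarded by boolean combinations of tests "agent $j$ plays $a$". For $k=n$, our construction has $m\le6K_0$, so each agent has polynomially many moves. The guard "$o$ is not vetoed" then has polynomial size. Hence some implicit CGSs of size $n^{O(1)}$ require ATSs with $n^{cn}$ locations, with no complexity-theoretic assumption.

## 4. Translating structures with two agents

For $k=2$, we can compute the constant in the exponent. In this section, a *family* on $O$ is a nonempty, upward closed set $\mathcal F$ of nonempty subsets of $O$. Its *dual* $\mathcal F^*$ is the family of the subsets of $O$ that meet every member of $\mathcal F$. Thus $Y\in\mathcal F^*$ iff $O\setminus Y\notin\mathcal F$, and $\mathcal F^{**}=\mathcal F$.

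### 4.1. An upper bound

We begin with the determined case, where the powers of the agents are dual to each other. As explained in the introduction, this is a partition form of the bound of [Nir26].

**Lemma 4.1.** *Let $\mathcal F$ be a family on $O$, with $|O|\le n$. Some game form of width at most $2^{\lceil n/2\rceil}$ lets agent 1 force exactly the sets in $\mathcal F$, and agent 2 exactly those in $\mathcal F^*$.*

*Proof.* Order $O$, and split it into two parts $O_1,O_2$ of size at most $\lceil n/2\rceil$. Agent 1 plays $X\in\mathcal F$ and agent 2 plays $Y\in\mathcal F^*$. Let $X_1=X\cap O_1$, $Y_2=Y\cap O_2$, and $H=X_1\cup(O_2\setminus Y_2)$.

- If $H\in\mathcal F$, then $Y$ meets $H$, necessarily inside $X_1$. The outcome is $\min(X_1\cap Y)$.
- If $H\notin\mathcal F$, then $X\not\subseteq H$, so $X$ meets $Y_2$. The outcome is $\min(X\cap Y_2)$.

An outcome $o\in O_1$ arises only in the first case. For fixed $X_1$, whether it arises depends only on $Y$. Its preimage is thus a disjoint union of at most $2^{|O_1|}$ boxes. For $o\in O_2$, we fix $Y_2$ instead.

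The outcome always lies in $X\cap Y$. Hence agent 1 can force every set in $\mathcal F$. Conversely, any set she forces meets all $Y\in\mathcal F^*$, so it belongs to $\mathcal F^{**}=\mathcal F$. The case of agent 2 is symmetric. ∎

**Proposition 4.2.** *For all $n$, $L(n,2)\le n\,(2^{\lceil n/2\rceil+2}+1)$.*

*Proof.* Fix $\ell$. Let $O=\mathsf{Next}(\ell)$, $\mathcal F=\mathsf{Eff}_\ell(\{1\})$ and $\mathcal G=\mathsf{Eff}_\ell(\{2\})$. By (E1) and (E2), $\mathcal F\subseteq\mathcal G^*$ and $\mathcal G\subseteq\mathcal F^*$.

Apply Lemma 4.1 to $\mathcal F$ and to $\mathcal G^*$. Each agent now plays a bit, together with a move in each of the two game forms. The first form gives the outcome if the bits are equal, and the second one otherwise. An agent can force a set iff she can force it in both forms. So agent 1 forces exactly the sets in $\mathcal F\cap\mathcal G^*=\mathcal F$, and agent 2 those in $\mathcal F^*\cap\mathcal G=\mathcal G$.

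Finally, give agent 1 an extra move *pass*. Add to each move of agent 2 an element of $O$, which is the outcome when agent 1 passes. The powers of the two agents are unchanged: passing forces only $O$, and agent 2 can name an element of the set she wants to force. The game form is now surjective, so the empty and full coalitions also have the right powers.

The width is at most $4\cdot2^{\lceil n/2\rceil}+1$, and Lemma 2.4 applies. ∎

### 4.2. A matching lower bound

We adapt the counting argument for monotone span programs (see [BGW99]).

**Proposition 4.3.** $L(n,2)=\Omega(2^{n/2}/n^{1/4})$.

*Proof.* Let $n\ge3$, $|O|=n-1$ and $s=L(n,2)$. Each family $\mathcal F$ on $O$ defines a veto system with $M_1=\mathcal F$ and $M_2=\mathcal F^*$, where each move vetoes its complement. By Lemma 3.3, it has a resolution with at most $s$ boxes. Padding with boxes whose sides are empty, we get boxes $B^1,\dots,B^s$ with labels $o^1,\dots,o^s$.

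For $X\in\mathcal F$, let $u_X\in\mathbb F_2^s$ be the indicator vector of $\{i\mid X\in B^i_1\}$. Define $u'_Y$ similarly for $Y\in\mathcal F^*$. Each profile lies in exactly one box, so $\langle u_X,u'_Y\rangle=1$. Let $A$ be the affine hull of the vectors $u_X$. Then $\langle u,u'_Y\rangle=1$ for all $u\in A$ and $Y\in\mathcal F^*$.

We claim that $S\in\mathcal F$ iff some vector of $A$ is supported on $\{i\mid o^i\in S\}$. If $S\in\mathcal F$, then $u_S$ is such a vector. Otherwise, $Y=O\setminus S$ belongs to $\mathcal F^*$, and $u'_Y$ is supported on $\{i\mid o^i\notin S\}$. Every vector of $A$ is then nonzero somewhere on that set. This proves the claim.

So the labels and $A$ determine $\mathcal F$. There are at most $n^s$ lists of labels and $2^{s(s+1)}$ affine subspaces. On the other hand, let $b=\binom{n-1}{\lfloor(n-1)/2\rfloor}$. The nonempty collections of sets of size $\lfloor(n-1)/2\rfloor$ generate $2^b-1$ distinct families. Hence
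$$s(s+1)+s\log_2n\ \ge\ b-1=\Omega(2^n/\sqrt n),$$
and the result follows. ∎

Together, Propositions 4.2 and 4.3 give the exact exponent.

**Theorem 4.4.** $L(n,2)=2^{n/2+O(\log n)}$.

## 5. Conclusion

We measured how many locations are needed to turn a CGS into an alternating-bisimilar ATS. With $n$ locations and $2\le k\le n$ agents, the worst case is $k^{\Theta(n)}$. With two agents, it is $2^{n/2}$ up to a polynomial factor. The converse translation needs no new location, so the two models, although equally expressive, can differ by a factor $n^{\Theta(n)}$ in their numbers of locations.

We did not try to optimize the constants of Theorem 3.8, and the exact exponent is open for every $k\ge3$. We also leave open the order of $\log L(n,k)$ when the number of agents is much larger than the number of locations.
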